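# RARE TRAITS UNDER SELECTIVE OBSERVATION OF NONLINEAR BIFURCATING AUTOREGRESSIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear bifurcating autoregressive process is observed for $N$ divisions, each cell being chosen in view of the traits already seen. We ask whether traits that are rare at equilibrium can be made common in the sample. When the tagged-branch chain satisfies a Doeblin condition with rate $\rho$, we find the best bound, over all such models, on the sampled frequency in terms of the equilibrium frequency. It is nontrivial exactly when $\rho<1/2$. When the autoregressive functions satisfy $|f_\iota(y)|=\gamma_\iota|y|+O(1)$ with $0<\gamma_\iota<1$, and the noise has asymptotically Pareto tails of index $\alpha$, we find the exact asymptotics of the largest attainable mean frequency of large traits, uniformly in $N$. With $\rho=(\gamma_0^\alpha+\gamma_1^\alpha)/2$, the sample stays tight under all selection rules if $\rho<1/2$. It can be driven to height $(\log N)^{1/\alpha}$ if $\rho=1/2$, and to a power of $N$ if $\rho>1/2$.

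## 1. Introduction

**1.1. NBAR processes.** The bifurcating autoregressive model of Cowan and Staudte [10] describes how a trait is passed on in a population of dividing cells. We work with its nonlinear version, studied by Bitseki Penda and Olivier [7, 8]. Cells are labelled by the positive integers, and the daughters of $k$ are $2k$ and $2k+1$. Let $f_0,f_1:\mathbb R\to\mathbb R$ be measurable, and let $G$ be a probability density on $\mathbb R^2$ with marginals $G_0,G_1$.

**Definition 1.** The nonlinear bifurcating autoregressive (NBAR) process started from a deterministic value $X_1$ is given by
$$X_{2k+\iota}=f_\iota(X_k)+\varepsilon_{2k+\iota},\qquad k\ge1,\ \iota\in\{0,1\},$$
where the pairs $(\varepsilon_{2k},\varepsilon_{2k+1})$ are independent with density $G$.

Along a uniformly chosen lineage, the traits form the *tagged-branch chain*, with transition density
$$Q(y,z)=\tfrac12\big(G_0(z-f_0(y))+G_1(z-f_1(y))\big).$$
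Under ergodicity assumptions, its invariant law $\nu$ is also the limiting distribution of traits in the complete tree (Guyon [15]). The moderate deviation rate function given in [8] for the Nadaraya–Watson estimators of $f_0(x),f_1(x)$ is proportional to the density $\nu(x)$, which is the limit of their denominator. Estimation is therefore poor where traits are rare.

**1.2. Selective observation.** The martingale argument of [8] reveals the divisions one at a time, in the order $1,2,3,\dots$ An observer interested in rare traits would choose the order.

**Definition 2.** A *scheme* is a random sequence of cells $(U_t)_{t\ge1}$ such that $U_t\in\mathbb A_{t-1}$ and $U_t$ is $\mathcal H_{t-1}$-measurable. Here
$$\mathbb A_0=\{1\},\qquad \mathbb A_t=(\mathbb A_{t-1}\setminus\{U_t\})\cup\{2U_t,2U_t+1\}$$
are the sets of *available* cells, and $\mathcal H_t$ is generated by $(U_r,X_{2U_r},X_{2U_r+1})_{r\le t}$ and by a random variable independent of the noise.

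We write $Z_t=X_{U_t}$ and $\pi_N=N^{-1}\sum_{t\le N}\delta_{Z_t}$. Schemes may depend on $N$ and on the model. The *greedy scheme* depends on neither: it takes an available cell maximizing $|X_k|$, with ties broken by label.

**1.3. Objective.** How much mass can $\pi_N$ put on a set that is rare under $\nu$?

The answer turns on a condition from [6, 8]: an ergodic rate $\rho<1/2$. There it is a sufficient condition for deviation inequalities, while the central limit theorem on the complete tree changes regime only at $1/\sqrt2$ [5]. We show that $1/2$ is the exact threshold for our question in two settings. For Doeblin chains, which include the bounded models of [8], it is the threshold for the worst case over the class (Theorem 5). For linear growth and power-law noise, with $\rho$ defined by (3) below, it is the threshold for each individual model (Theorems 7 and 8).

Earlier statistical work treats full trees and single lineages [12], or subtrees generated by a Galton–Watson process [11]. Our schemes are policies for a branching bandit in the sense of Weiss [19]. For finitely many types, such problems are studied by linear programming in [4], and Step 1 of Section 3.2 is a duality argument of that kind. Aldous [1] analysed greedy search with independent weights.

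Large values in the complete tree are studied in [2]. Selection at fixed population size is treated in [3] for random walks with polynomial tails, and in [9] for a solvable Ornstein–Uhlenbeck type model. We use the classical principle of one big jump, as do [3, 14, 16]. A condition of the form $\gamma_0^\alpha+\gamma_1^\alpha<1$ appears in [16] for the tails of weighted sums over trees. To our knowledge, neither the extremal bound nor the three regimes below have been published.

## 2. The threshold $\rho=1/2$

**2.1. Model constraints.** The following two assumptions are used separately.

**Assumption 3.** There are $\rho\in(0,1)$ and a probability measure $m$ such that $Q(y,\cdot)\ge(1-\rho)m$ for all $y$.

The invariant law $\nu$ is then unique, with density $\nu(x)=\int\nu(dy)Q(y,x)$. Assumption 3 holds, with $m$ uniform on $[-(L-\ell),L-\ell]$, if for some $L>\ell$
$$|f_0|,|f_1|\le\ell\qquad\text{and}\qquad 2(L-\ell)\min_\iota\inf_{|z|\le L}G_\iota(z)\ge1-\rho.\tag{1}$$
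Condition (1) with $\rho<1/2$ is the ergodicity assumption of [8]. For $u\in[0,1]$, set
$$\Psi_\rho(u)=\min\Big\{1,\ \inf_{i=0,1,2,\dots}\Big(2^{i+1}u+\frac{\rho\,(2\rho)^i}{1-\rho}\Big)\Big\}.$$
If $\rho\ge1/2$, then $\Psi_\rho\equiv1$. If $\rho<1/2$, put
$$b=\frac{1-2\rho}{2(1-\rho)},\qquad\theta=\frac{\log(2\rho)}{\log\rho}\in(0,1).$$
The $i$-th affine function above is the chord of the concave function $(u/b)^\theta$ between $b\rho^{i+1}$ and $b\rho^i$. Hence $\Psi_\rho$ interpolates linearly between the points $(b\rho^i,(2\rho)^i)$, equals $1$ on $[b,1]$, and satisfies
$$\Psi_\rho(u)\le(u/b)^\theta.\tag{2}$$

**Assumption 4.** There are $\gamma_0,\gamma_1\in(0,1)$, $\ell\ge0$, $\alpha>0$ and $c_0,c_1\ge0$ with $c=c_0+c_1>0$, such that for $\iota\in\{0,1\}$
$$\sup_y\big||f_\iota(y)|-\gamma_\iota|y|\big|\le\ell,\qquad\lim_{y\to\infty}y^\alpha\,\mathbb P(|\varepsilon_{2+\iota}|>y)=c_\iota.$$

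The dependence between the noises of two sisters is arbitrary. Under Assumption 4 we define $\rho$, $s>0$ and $\kappa$ by
$$\rho=\frac{\gamma_0^\alpha+\gamma_1^\alpha}2,\qquad\gamma_0^s+\gamma_1^s=1,\qquad\kappa=-\sum_\iota\gamma_\iota^s\log\gamma_\iota^s.\tag{3}$$
Thus $\rho<1/2$ if and only if $s<\alpha$. Let $\Pi_1=1$ and $\Pi_{2k+\iota}=\gamma_\iota\Pi_k$, and let $p_1\ge p_2\ge\cdots$ be the $\Pi_k$ in nonincreasing order. Set
$$W(u)=\#\{k:u\Pi_k>1\},\qquad\Lambda_N=\sum_{j\le N}p_j^\alpha.$$

**2.2. Main results.**

**Theorem 5.** *(i) Work under Assumption 3 with $\rho<1/2$. For every scheme, every $N\ge1$, every measurable $\psi:\mathbb R\to[0,1]$ and every $\delta>0$,*
$$\mathbb E\,\pi_N(\psi)\le\Psi_\rho(\nu(\psi))+\frac1{(1-2\rho)N},$$
$$\mathbb P\Big(\pi_N(\psi)>\Psi_\rho(\nu(\psi))+\frac1{(1-2\rho)N}+\delta\Big)\le e^{-(1-2\rho)^2N\delta^2/2}.$$

*(ii) Let $\rho,u\in(0,1)$ and $\eta>0$. There exist a NBAR process satisfying (1), whose noise density is centred and continuous with exponential tails, a function $\psi:\mathbb R\to[0,1]$ and a scheme such that*
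$$\nu(\psi)\le u\qquad\text{and}\qquad\liminf_{N\to\infty}\mathbb E\,\pi_N(\psi)\ge\Psi_\rho(u)-\eta.$$

Let $K\ge0$ be a bounded kernel with compact support and integral $1$, and put $K_h=h^{-1}K(\cdot/h)$. Let $h_N\to0$ with $Nh_N\to\infty$. The Nadaraya–Watson denominator is $\hat\nu_N(x)=N^{-1}\sum_{t\le N}K_{h_N}(x-Z_t)$.

**Corollary 6.** *Work under Assumption 3 with $\rho<1/2$, and let $G_0,G_1$ be uniformly continuous. Put $H=\max_\iota|G_\iota|_\infty$ and $\bar\nu(x)=2H\Psi_\rho(\nu(x)/H)$. Uniformly over schemes, $\mathbb E\,\hat\nu_N(x)\le\bar\nu(x)+o(1)$. For each $\delta>0$ there is $c_\delta>0$ such that, for large $N$ and all schemes,*
$$\mathbb P\big(\hat\nu_N(x)>\bar\nu(x)+\delta\big)\le e^{-c_\delta Nh_N}.$$
*Conversely, the example of Theorem 5(ii) can be chosen with $\nu(0)\le uH$ and $\liminf_N\mathbb E\,\hat\nu_N(0)\ge2H(\Psi_\rho(u)-\eta)$.*

We turn to Assumption 4 and to $M_N(x)=\#\{t\le N:|Z_t|>x\}$. A noise term $\varepsilon$ creates about $W(|\varepsilon|/x)$ cells above level $x$, and the observer deals with one cell per step. This suggests comparing $M_N(x)$ with the output of a single-server queue,
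$$M_N^*(x)=\min_{0\le n<N}\big(S_n(x)+N-1-n\big),\qquad S_n(x)=\sum_{t\le n}\sum_\iota W\big(|\varepsilon_{2U_t+\iota}|/x\big).$$
We shall see that $(S_n(x))_n$ is a random walk whose law does not depend on the scheme, and that
$$q_N(x):=\mathbb E\,M_N^*(x)=\sum_{n=1}^{N-1}\mathbb E\min\{1,S_n(x)/n\}.\tag{4}$$
The symbol $\asymp$ denotes two-sided bounds with constants depending only on the model.

**Theorem 7.** *Work under Assumption 4. For large $x$ and all $N\ge2$, we have $q_N(x)\asymp N\min\{1,x^{-\alpha}\Lambda_N\}$. As $x\to\infty$, uniformly in $N\ge2$,*
$$\sup_{\rm schemes}\mathbb E\,M_N(x)=(1+o(1))\,q_N(x),$$
*and the greedy scheme satisfies $\mathbb E|M_N(x)-M_N^*(x)|=o(q_N(x))$.*

**Theorem 8.** *Work under Assumption 4. The kernel $Q$ has an invariant law, and every invariant law $\nu$ satisfies*
$$\nu(|y|>x)\sim\frac{c}{2(1-\rho)}\,x^{-\alpha}\qquad(x\to\infty).\tag{5}$$

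*(i) If $\rho<1/2$, then $\mathbb E M_N(x)/N=O(x^{-\alpha})$ uniformly over $N$ and over schemes. As $x$ and $N$ tend to infinity in any manner,*
$$\sup_{\rm schemes}\frac{\mathbb E\,M_N(x)}{N\,\nu(|y|>x)}\longrightarrow\frac{2(1-\rho)}{1-2\rho}.$$

*(ii) If $\rho=1/2$, let $a_N=(c\kappa^{-1}\log N)^{1/\alpha}$. Under the greedy scheme, for every $y>0$,*
$$M_N(ya_N)/N\longrightarrow\min\{1,y^{-\alpha}\}\quad\text{in probability}.$$

*(iii) If $\rho>1/2$, let $a_N=N^{1/\alpha-1/s}$. There is $C$ such that, for every $y>0$, all limit points of $\mathbb E M_N(ya_N)/N$ are at most $Cy^{-\alpha}$ under any schemes, and at least $1-Cy^\alpha$ under the greedy scheme.*

*Suppose moreover that $\log\gamma_0/\log\gamma_1$ is irrational and that $y^\alpha\,\mathbb P(|\varepsilon_2|^s+|\varepsilon_3|^s>y^s)\to c'$. (For independent sisters the latter holds with $c'=c$.) Then, under the greedy scheme and in the sense of finite-dimensional distributions,*
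$$\big(M_N(ya_N)/N\big)_{y>0}\Longrightarrow\Big(\inf_{0\le t\le1}\{y^{-s}\Sigma_t+1-t\}\Big)_{y>0},$$
*where $\Sigma$ is the driftless stable subordinator whose Lévy measure gives mass $c'(\kappa z)^{-\alpha/s}$ to $(z,\infty)$.*

**Remark 9.** The equilibrium tail (5) shows no transition at $\rho=1/2$; only selection reveals it. The constant $1/b$ occurs both in (2) and in Theorem 8(i). Informally, a random lineage remembers an event $j$ generations old with weight $\rho^j$, whereas the observer sees two births per step and may follow all $2^j$ lineages. This replaces $\sum_j\rho^j$ by $2\sum_j(2\rho)^j$.

## 3. Proofs

**3.1. Preliminaries.** Let $E\in\mathcal H_{t-1}$. The event $E\cap\{U_1=u_1,\dots,U_t=u_t\}$ depends only on the auxiliary variable and on the noise pairs of the divisions of $u_1,\dots,u_{t-1}$. Hence $(\varepsilon_{2U_t},\varepsilon_{2U_t+1})$ has density $G$ and is independent of $\mathcal H_{t-1}$. It is also $\mathcal H_t$-measurable, so these pairs are i.i.d. under every scheme.

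For any real numbers $(w_k)$, the definition of $\mathbb A_n$ gives
$$\sum_{k\in\mathbb A_n}w_k=w_1+\sum_{t\le n}\big(w_{2U_t}+w_{2U_t+1}-w_{U_t}\big).\tag{6}$$

Under Assumption 4, fix $0<a<\min\{1,\alpha,s\}$ and $d>\max\{1,s,2\alpha\}$. For $u\ge0$, set
$$\varphi(u)=\min\{u^d,u^{s-a}\},\qquad v(u)=\min\{u^d,u^s\},\qquad V(u)=\sum_{k\ge1}\varphi(\Pi_ku).$$
These functions are nondecreasing. Splitting the tree at the root gives
$$W(u)=\mathbf 1_{u>1}+W(\gamma_0u)+W(\gamma_1u),\qquad V(u)=\varphi(u)+V(\gamma_0u)+V(\gamma_1u).\tag{7}$$
Constants $C$ may change from line to line. They never depend on $N$, on the level $x$ or on the scheme. The next lemma is proved in the Appendix.

**Lemma 10.** *We have $p_j\asymp j^{-1/s}$. For all $u,z\ge0$, we have $u^s-1\le W(u)\le V(u)\le Cv(u)$ and*
$$V(u+z)\le V(u)+\big(\tfrac18+Cz^a\big)\varphi(u)+Cv(z).\tag{8}$$

**3.2. Proof of Theorem 5 and Corollary 6.**

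*Step 1. The upper bound.* Write $Q=(1-\rho)m+\rho P$ with $P$ a Markov kernel, so that $\nu=(1-\rho)\sum_{j\ge0}\rho^jmP^j$. Fix $i\ge0$ and put
$$\Phi=\sum_{j\ge0}\min\{1,2^{i-j}\}\,(2\rho P)^j\psi,\qquad0\le\Phi\le\frac1{1-2\rho}.$$
Then $2(1-\rho)m(\Phi)\le2^{i+1}\nu(\psi)$, and
$$\psi+2\rho P\Phi-\Phi=\sum_{j>i}2^{i-j}(2\rho P)^j\psi\le\frac{\rho(2\rho)^i}{1-\rho}.$$
Adding these two inequalities bounds $\psi+2Q\Phi-\Phi$. Evaluate at $Z_t$, sum over $t$, and use (6) with $w_k=\Phi(X_k)\ge0$:
$$N\pi_N(\psi)\le N\Big(2^{i+1}\nu(\psi)+\frac{\rho(2\rho)^i}{1-\rho}\Big)+\frac1{1-2\rho}+\sum_{t\le N}\big(\Phi(X_{2U_t})+\Phi(X_{2U_t+1})-2Q\Phi(Z_t)\big).$$
The last sum is a martingale whose increments lie in predictable intervals of length $2/(1-2\rho)$. Take expectations, or apply the Azuma–Hoeffding inequality, and optimize over $i$. Since also $\pi_N(\psi)\le1$, this proves (i).

*Step 2. The denominator.* Write $h=h_N$ and $\zeta_t=\sum_\iota K_h(x-X_{2U_t+\iota})$. By (6),
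$$N\hat\nu_N(x)=K_h(x-X_1)+\sum_{t\le N}\zeta_t-\sum_{k\in\mathbb A_N}K_h(x-X_k).\tag{9}$$
The first term is $o(N)$ and the last sum is nonnegative. By uniform continuity, $\mathbb E[\zeta_t\mid\mathcal H_{t-1}]=2H\psi(Z_t)+o(1)$ uniformly, where $\psi=Q(\cdot,x)/H$ satisfies $\nu(\psi)=\nu(x)/H$.

Both $\zeta_t$ and its conditional variance are at most $C/h$. Bernstein's inequality for martingales shows that $\sum_{t\le N}(\zeta_t-\mathbb E[\zeta_t\mid\mathcal H_{t-1}])$ exceeds $N\delta/3$ with probability at most $\exp(-Nh\delta^2/(C(1+\delta)))$. Applying (i) to $\psi$ gives both upper bounds of the corollary.

*Step 3. An extremal model.* If $\rho\ge1/2$, replace it by $\rho'<1/2$ so close to $1/2$ that $\Psi_{\rho'}(u)=1$. Condition (1) for $\rho'$ implies (1) for $\rho$. We may thus assume $\rho<1/2$ and, since $\Psi_\rho$ is continuous and equals $1$ on $[b,1]$, that $u<b$. There are then $i\ge0$ and $\tau\in[0,1)$ with
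$$u=b\big(\tau\rho^i+(1-\tau)\rho^{i+1}\big),\qquad\Psi_\rho(u)=\tau(2\rho)^i+(1-\tau)(2\rho)^{i+1}.$$
Fix $r\in(0,\rho)$ and let $L$ be large. Take independent sisters with
$$G_0(z)=G_1(z)=r\,(1-|z|)_++(1-r)\frac{e^{-(|z|-L)_+}}{2L+2}.$$
Consider the disjoint intervals
$$I_0=[(1-2b)L,L],\qquad I_j=[4j-1,4j+1]\quad(1\le j\le i),\qquad I_{i+1}=[-2,2],$$
and let $I$ be their union. Let $f_0=f_1$ equal $4(j+1)$ on $I_j$ for $j<i$, $1-\tau$ on $I_i$, $0$ on $I_{i+1}$, and $-4$ outside $I$. Take $X_1=-4$ and $\psi=Q(\cdot,0)/H$.

With $\ell=4i+4$, condition (1) reads $(1-r)(L-\ell)/(L+1)\ge1-\rho$, which holds for large $L$. As $L\to\infty$, uniformly on $\mathbb R$,
$$Q(\cdot,I_0)=(1-r)b+o(1),\qquad Q(\cdot,I_j)=r\mathbf 1_{I_{j-1}}+o(1)\quad(1\le j\le i),$$
$$Q(\cdot,I_{i+1})=r\mathbf 1_{I_i\cup I_{i+1}}+o(1),\qquad\psi=\tau\mathbf 1_{I_i}+\mathbf 1_{I_{i+1}}+o(1).$$
The errors in the second and third formulas are nonnegative. From $\nu=\nu Q$ we get $\nu(I_j)\to(1-r)br^j$ for $j\le i$, and $\nu(I_{i+1})\to br^{i+1}$. Therefore
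$$\nu(\psi)\to b\big(\tau r^i+(1-\tau)r^{i+1}\big)<u.$$
Also $(1-r)b+r<(1-\rho)b+\rho=1/2$. For large $L$ we thus have
$$\nu(0)/H=\nu(\psi)\le u,\qquad Q(\cdot,I)\le\tfrac12,\qquad2Q(\cdot,I_0)\ge1-2\rho.$$

*Step 4. An extremal scheme.* Among the available cells with trait in $I$, take the one whose trait is closest to $0$. If there is none, take the available cell with the smallest label.

Let $E$ be either $I$ or an interval $[-Ch,Ch]$ containing the support of $K_h$. For large $N$, the scheme gives priority to $E$, and $Q(\cdot,E)\le1/2$. Let $n_t$ be the number of cells born in $E$ at step $t$, and let $\beta_t$ be the number available in $E$ after that step. Then $\beta_0=0$, and $\beta_t-\beta_{t-1}=n_t-\mathbf 1_{\beta_{t-1}>0}$ has nonpositive conditional mean when $\beta_{t-1}>0$. Consequently
$$\mathbb E\beta_N^2\le\sum_{t\le N}\mathbb E\big[n_t^2+\mathbf 1_{\beta_{t-1}>0}\big]\le3\sum_{t\le N}\mathbb E\,n_t.\tag{10}$$

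For $E=I$, (10) and (6) give $\mathbb E\pi_N(I_j)=2\,\mathbb E\pi_N(Q(\cdot,I_j))+O(N^{-1/2})$. The numbers $l_j=\liminf_N\mathbb E\pi_N(I_j)$ therefore satisfy
$$l_0\ge1-2\rho,\qquad l_j\ge2rl_{j-1}\quad(1\le j\le i),\qquad l_{i+1}\ge2r(l_i+l_{i+1}).$$
It follows that
$$\tau l_i+l_{i+1}\ge(1-2\rho)(2r)^i\Big(\tau+\frac{2r}{1-2r}\Big),$$
and the right side tends to $\Psi_\rho(u)$ as $r\uparrow\rho$. Choosing $r$ and then $L$ proves (ii).

For $E=[-Ch,Ch]$, (10) gives $\mathbb E\beta_N=O(\sqrt{Nh})$. At $x=0$, the last sum in (9) then has mean $o(N)$. So $\mathbb E\hat\nu_N(0)=2H\,\mathbb E\pi_N(\psi)+o(1)$, which completes the proof of the corollary. ∎

**3.3. Proof of Theorem 7.** Put $\lambda_x=x^{-\alpha}\Lambda_N$. Step 1 studies the queue. Steps 2 and 3 show that no scheme can profit from adding up several noise terms. Steps 4 and 5 compare the process with the queue.

*Step 1. The queue.* For a random walk $(\sigma_n)$ started at $0$ with steps bounded above, Kac's formula [17] states that $\mathbb E\max_{0\le n\le M}\sigma_n=\sum_{n=1}^M\mathbb E\sigma_n^+/n$. Taking $\sigma_n=n-S_n(x)$ gives (4).

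Since $W(u)\ge j$ if and only if $up_j>1$, we have, as $x\to\infty$ and uniformly in $n$,
$$\mathbb E\min\{n,W(|\varepsilon_{2+\iota}|/x)\}=\sum_{j\le n}\mathbb P(|\varepsilon_{2+\iota}|>x/p_j)=(c_\iota+o(1))\,x^{-\alpha}\Lambda_n.\tag{11}$$
Let $\mu_n=\mathbb E\min\{n,S_1(x)\}$, so that $\mu_n\asymp x^{-\alpha}\Lambda_n$ for large $x$. Subadditivity of $\min\{1,\cdot\}$ and the inequalities $\frac12\min\{1,z\}\le1-e^{-z}\le\min\{1,z\}$ yield
$$1-e^{-\mu_n/2}\le1-\big(\mathbb Ee^{-S_1/n}\big)^n\le\mathbb E\min\{1,S_n/n\}\le\min\{1,\mu_n\}.$$
For $n\le N$ we have $n\Lambda_N/N\le\Lambda_n\le\Lambda_N$. Summing over $n<N$ gives
$$q_N(x)\asymp N\min\{1,\lambda_x\},\qquad q_N(x)\ge N-1-CN/\lambda_x.\tag{12}$$

Next let $x_\pm=(1\pm\eta)x$ with $0<\eta<1/2$. We claim that
$$\lim_{\eta\to0}\ \limsup_{x\to\infty}\ \sup_{N\ge2}\frac{q_N(x_-)-q_N(x_+)}{N\lambda_x}=0.\tag{13}$$
Put $W_\pm=W(|\varepsilon_{2+\iota}|/x_\pm)$. By (4) and subadditivity, the numerator is at most $N\sum_\iota\mathbb E\min\{N,W_--W_+\}$. For any integer $A\ge1$,
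$$\min\{N,W_--W_+\}\le\min\{AN,W_-\}-\min\{AN,W_+\}+N\mathbf 1_{W_->AN}.$$
Now use (11), $\Lambda_{AN}\le A\Lambda_N$, and $Np_{AN}^\alpha\le CA^{-\alpha/s}Np_N^\alpha\le CA^{-\alpha/s}\Lambda_N$. The ratio in (13) is at most $CA(\eta+o(1))+CA^{-\alpha/s}$. As $A$ is arbitrary, (13) follows.

*Step 2. A bound valid for all schemes.* Let $0\le z_k\le|\varepsilon_k|$, with $z_{2U_t+\iota}$ measurable with respect to $\mathcal H_t$. Define $R_1=0$, $R_{2k+\iota}=\gamma_\iota R_k+z_{2k+\iota}$, and
$$\Delta_n=\#\{t\le n:R_{U_t}>x\}+\sum_{k\in\mathbb A_n}V(R_k/x),\qquad B=\mathbb E\sum_{t\le N}\sum_\iota\min\{N,v(z_{2U_t+\iota}/x)\}.$$
We claim that there is $x_0$, depending only on the model, such that for $x\ge x_0$ and every stopping time $\sigma\le N$,
$$\mathbb E\min\{N,\Delta_\sigma\}\le CB.\tag{14}$$

Let $\tilde z_k=\min\{z_k,xN^{1/s}\}$, so that $v(\tilde z_k/x)=\min\{N,v(z_k/x)\}$. Define $\tilde R$ and $\tilde\Delta$ from $\tilde z$. Put $u=\tilde R_{U_t}/x$. Since $\mathbb E|\varepsilon_{2+\iota}|^a<\infty$, (7) and (8) give
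$$\sum_\iota\mathbb E\big[V(\tilde R_{2U_t+\iota}/x)\mid\mathcal H_{t-1}\big]\le V(u)-\big(\tfrac34-Cx^{-a}\big)\varphi(u)+C\sum_\iota\mathbb E\big[v(\tilde z_{2U_t+\iota}/x)\mid\mathcal H_{t-1}\big].$$
Choose $x_0$ so that $Cx_0^{-a}\le1/4$. All these variables are bounded, so (6) and optional stopping give
$$\mathbb E\Big[\sum_{k\in\mathbb A_\sigma}V(\tilde R_k/x)+\frac12\sum_{t\le\sigma}\varphi(\tilde R_{U_t}/x)\Big]\le CB.$$
Thus $\mathbb E\tilde\Delta_\sigma\le2CB$. The probability that a truncation occurs in the first $N$ steps is at most $B/N$. This proves (14).

*Step 3. Only one noise term matters.* From now on, set $T_1=D_1=0$ and
$$T_{2k+\iota}=\max\{\gamma_\iota T_k,|\varepsilon_{2k+\iota}|\},\qquad z_{2k+\iota}=\min\{\gamma_\iota T_k,|\varepsilon_{2k+\iota}|\},\qquad D_{2k+\iota}=\gamma_\iota D_k+z_{2k+\iota}.$$
So $T_k$ is the largest discounted noise term in the ancestry of $k$, and $D_k$ is the sum of the others. Whichever term attains the maximum, Assumption 4 gives
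$$\big||X_{2k+\iota}|-T_{2k+\iota}\big|\le\gamma_\iota\big||X_k|-T_k\big|+z_{2k+\iota}+\ell.$$
By induction, with $\ell'=|X_1|+\ell/(1-\max_\iota\gamma_\iota)$,
$$\big||X_k|-T_k\big|\le D_k+\ell'.\tag{15}$$

Let $\Delta_n$ and $B$ be as in Step 2, for $R=D$ and at a level $y$. Define
$$\mathcal E(y)=\min\Big\{N,\ \max_{n\le N}\Delta_n+\sum_{t\le N}\sum_\iota W(z_{2U_t+\iota}/y)\Big\}.$$
We claim that, uniformly over schemes,
$$\mathbb E\,\mathcal E(y)=o(N\lambda_y)\qquad\text{if }y\to\infty\text{ and }\lambda_y\text{ stays bounded}.\tag{16}$$

Let $\varepsilon$ stand for $\varepsilon_2$ or $\varepsilon_3$. We have $\mathbb P(|\varepsilon|>t)\le Ct^{-\alpha}$ for all $t>0$, and $v(u)\le\min\{1,u\}^d+W(u)$ by Lemma 10. Together with (11), this gives, for large $y$ and all $A>0$,
$$\mathbb E\min\{A,|\varepsilon|/y\}^d\le Cy^{-\alpha}A^{d-\alpha},\qquad\mathbb E\min\{N,v(|\varepsilon|/y)\}\le C\lambda_y.\tag{17}$$
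Take $A=(\lambda_y^2y^\alpha)^{1/d}$. As $\lambda_y\ge y^{-\alpha}$, we have $Ay\ge y^{1/2}$. We may therefore apply (14) and (17) at level $Ay$ to $T+D$, which is the autoregression with innovations $|\varepsilon_k|$. This gives
$$\mathbb E\,\#\{t\le N:T_{U_t}>Ay\}\le CNA^{-\alpha}\lambda_y.$$
To bound $B$, condition on $\mathcal H_{t-1}$. Use the first bound of (17) when $T_{U_t}\le Ay$, and the second otherwise:
$$B\le CNy^{-\alpha}A^{d-\alpha}+CNA^{-\alpha}\lambda_y^2=2CN\lambda_y^{2-2\alpha/d}y^{-\alpha^2/d}.$$
Since $d>2\alpha$ and $\lambda_y$ is bounded, $B=O(\bar B)$, where $\bar B=N\lambda_yy^{-\alpha^2/d}$.

By (14) at a first passage time, $\mathbb P(\max_{n\le N}\Delta_n\ge t)\le CB/t$ for $0<t\le N$. Integrating, and using $\log(N/\bar B)=O(\log y)$, we get
$$\mathbb E\min\{N,\max_{n\le N}\Delta_n\}=O(\bar B\log y).$$
As $W\le Cv$, the double sum contributes at most $CB$ to $\mathbb E\,\mathcal E(y)$. This proves (16).

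*Step 4. Pathwise comparison.* Apply (6) to $w_k=W(T_k/x)$. By (7) and the identity $W(u\vee u')+W(u\wedge u')=W(u)+W(u')$, for every $x>0$,
$$\#\{t\le n:T_{U_t}>x\}+\sum_{k\in\mathbb A_n}W(T_k/x)=S_n(x)-\sum_{t\le n}\sum_\iota W(z_{2U_t+\iota}/x).\tag{18}$$
Let $y=\eta x/2$, with $x$ so large that $y\ge\ell'$.

Since $U_{n+1}\in\mathbb A_n$, (18) shows that at most $S_n(x_-)$ of the first $n+1$ chosen cells have $T_k>x_-$. Hence at most $M_N^*(x_-)$ of the first $N$ do. By (15), $|X_k|>x$ implies $T_k>x_-$ or $D_k>y$. So, for every scheme,
$$M_N(x)\le M_N^*(x_-)+\mathcal E(y).\tag{19}$$

Now use the greedy scheme. Let $n+1$ be the last time $t\le N$ with $|Z_t|\le x$; it exists because $|X_1|\le x$. Then $M_N(x)=M_n(x)+N-1-n$, and every $k\in\mathbb A_n$ has $|X_k|\le x$.

If $|X_k|\le x$ and $T_k>x_+$, then (15) gives $D_k>y$ and
$$T_k\le D_k+x+y\le D_k\,x_+/y.$$
For such a cell, $W(T_k/x_+)\le V(D_k/y)$. The left side of (18) at level $x_+$ is therefore at most $M_n(x)+\Delta_n$. Since $y\le x_+$ and $M_N^*\le N$, we conclude that
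$$M_N(x)\ge M_N^*(x_+)-\mathcal E(y).\tag{20}$$

*Step 5. Conclusion.* It suffices to treat sequences $(x,N)$ with $x\to\infty$ along which $\lambda_x$ is bounded or tends to infinity.

If $\lambda_x$ is bounded, then $N\lambda_x=O(q_N(x))$ by (12), and $\lambda_y=(\eta/2)^{-\alpha}\lambda_x$ is bounded too. By (19), (20) and the monotonicity of $M_N^*$, the quantity
$$q_N(x_-)-q_N(x_+)+\mathbb E\,\mathcal E(y)$$
bounds $\mathbb EM_N(x)-q_N(x)$ for any scheme, and $\mathbb E|M_N(x)-M_N^*(x)|$ for the greedy one. Apply (16), then let $\eta\to0$ using (13).

If $\lambda_x\to\infty$, then $N\to\infty$ and $q_N(x)\sim N$ by (12). Fix $\lambda>0$ and define $x'$ by $\lambda_{x'}=\lambda$. Eventually $x'\ge x$, so the first case and (12) give, for the greedy scheme,
$$\mathbb EM_N(x)\ge\mathbb EM_N(x')\ge N(1-C/\lambda-o(1)).$$
As $\lambda$ is arbitrary, both $M_N(x)/N$ and $M_N^*(x)/N$ tend to $1$ in $L^1$. Since $M_N(x)\le N$ under every scheme, the theorem follows. ∎

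**3.4. Proof of Theorem 8.** The statements on $\nu$ are proved in the Appendix. By Theorem 7, it remains to study the queue.

*Step 1. The case $\rho<1/2$.* Here $\Lambda_\infty=\sum_n(2\rho)^n=1/(1-2\rho)$. By (4) and (11),
$$q_N(x)/N\le\mathbb ES_1(x)\le(c+o(1))x^{-\alpha}\Lambda_\infty.$$
For the lower bound, replace $W$ by $\min\{A,W\}$, with $A$ a fixed integer. The steps of the walk are then at most $2A$, with mean $\mu=(c+o(1))x^{-\alpha}\Lambda_A$. From $\min\{1,z\}\ge z-z^2$ we get
$$\mathbb E\min\{1,S_n/n\}\ge\mu\,(1-\mu-2A/n).$$
Average over $n$, let $x,N\to\infty$, and then let $A\to\infty$. We obtain $x^\alpha q_N(x)/N\to c/(1-2\rho)$. With (5), this proves (i).

*Step 2. The case $\rho=1/2$.* For any $\rho$, the measure $\mathcal U=\sum_k\Pi_k^s\,\delta_{-s\log\Pi_k}$ is the renewal measure of a walk that makes the step $-s\log\gamma_\iota$ with probability $\gamma_\iota^s$. Its mean step is $\kappa$, so $\mathcal U([0,t])\sim t/\kappa$ by the elementary renewal theorem [13, Ch. XI].

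Now $s=\alpha$, so $\Lambda_N$ lies between $\mathcal U([0,t))$ and $\mathcal U([0,t])$ for $t=-s\log p_N=\log N+O(1)$. Hence $\Lambda_N\sim\kappa^{-1}\log N$.

Let $x=ya_N$, and replace $W$ by $\min\{N,W\}$. This changes one of the first $N$ steps with probability at most $CNx^{-\alpha}p_N^\alpha\le Cx^{-\alpha}\to0$. By (11), the mean of a truncated step tends to $y^{-\alpha}$. Its second moment is at most
$$Cx^{-\alpha}\sum_{j\le N}jp_j^\alpha\le CNx^{-\alpha}=o(N).$$
Kolmogorov's inequality gives $\max_{n\le N}|S_n(x)-ny^{-\alpha}|/N\to0$ in probability. Since
$$\frac{M_N^*(x)}N=\inf_{0\le t\le1}\Big\{\frac{S_{\lfloor Nt\rfloor}(x)}N+1-t\Big\},\tag{21}$$
part (ii) follows.

*Step 3. The case $\rho>1/2$.* Here $\Lambda_N\asymp N^{1-\alpha/s}$, so $\lambda_x\asymp y^{-\alpha}$ for $x=ya_N$. The bounds on the limit points follow from (12).

If $\log\gamma_0/\log\gamma_1$ is irrational, the walk of Step 2 is non-arithmetic. The key renewal theorem [13, Ch. XI] gives, as $t=s\log u\to\infty$,
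$$u^{-s}W(u)=\int_{[0,t)}e^{-(t-r)}\,\mathcal U(dr)\longrightarrow1/\kappa.$$
So for every $\eta>0$ there is $C_\eta$ such that, for all $u\ge0$,
$$|W(u)-u^s/\kappa|\le\eta u^s+C_\eta\min\{1,u^s\}.\tag{22}$$

The i.i.d. nonnegative variables $\chi_n=\kappa^{-1}\sum_\iota|\varepsilon_{2U_n+\iota}|^s$ satisfy $N\,\mathbb P(\chi_1>N^{s/\alpha}z)\to c'(\kappa z)^{-\alpha/s}$, with $\alpha/s<1$. By the functional stable limit theorem [18, Ch. 7], the process $\Sigma^N_t=N^{-s/\alpha}\sum_{n\le Nt}\chi_n$ converges in law to $\Sigma$ in the Skorokhod space $D[0,1]$.

Since $\Sigma_1^N$ is tight and $\mathbb E\min\{1,|\varepsilon/x|^s\}\to0$, (22) gives
$$\sup_{t\le1}\big|S_{\lfloor Nt\rfloor}(ya_N)/N-y^{-s}\Sigma_t^N\big|\longrightarrow0\quad\text{in probability}.$$
The functional in (21) is continuous on $D[0,1]$. The continuous mapping theorem, applied to finitely many $y$ at once, proves (iii). ∎

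## 4. Appendix

*Proof of Lemma 10.* Let $\gamma=\min_\iota\gamma_\iota$ and $u>1$. The set $\{k:u\Pi_k>1\}$ is a finite subtree, and $W(u)+1$ daughters of its cells lie outside it. Their weights lie in $(\gamma/u,1/u]$, and the $s$-th powers of these weights sum to $1$ by (3). Hence
$$u^s\le W(u)+1\le(u/\gamma)^s.$$
As $W(u)\ge j$ if and only if $up_j>1$, this gives $p_j\asymp j^{-1/s}$. The bound $u^s-1\le W(u)$ is trivial for $u\le1$, and $W\le V$ because $\varphi\ge1$ on $[1,\infty)$.

For $u\le1$ we have $V(u)=u^d\sum_jp_j^d\le Cu^d$. For $u>1$,
$$V(u)\le Cu^{s-a}\sum_{j\le u^s}j^{-1+a/s}+Cu^d\sum_{j>u^s}j^{-d/s}\le Cu^s.$$
Thus $V\le Cv$.

To prove (8), note that $V(tu)\le t^dV(u)$ for $t\ge1$, since $\varphi$ has this property. If $z\ge u$, then $V(u+z)\le2^dV(z)\le Cv(z)$. If $z<u$, then
$$V(u+z)-V(u)\le\big((1+z/u)^d-1\big)V(u)\le Cv(u)\,z/u.$$
For $u\ge1$, the right side is at most $Cu^s(z/u)^a=C\varphi(u)z^a$. For $u<1$, Young's inequality bounds it by $u^d/8+C'z^d=\varphi(u)/8+C'v(z)$. ∎

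*Existence of $\nu$ and proof of (5).* Write the tagged-branch chain as $Y_n=f_{\iota_n}(Y_{n-1})+\varepsilon_n'$. Here $\iota_n$ is a fair coin and, given $\iota_n$, the variable $\varepsilon'_n$ has density $G_{\iota_n}$. Then $|Y_n|$ is dominated by the affine recursion with coefficients $(A_n,B_n)=(\gamma_{\iota_n},\ell+|\varepsilon_n'|)$. This recursion converges in law to the solution of $R\overset d=A_1R+B_1$, with $R$ independent of $(A_1,B_1)$.

In particular, the laws of the $Y_n$, $n\ge1$, are mixtures of translates of $G_0,G_1$ by a tight family of shifts. Their Cesàro means are therefore relatively compact in $L^1$, and any limit point is invariant.

For bounded $A_1\ge0$ with $\mathbb EA_1^\alpha<1$, and $B_1\ge0$ with a regularly varying tail of index $\alpha$, Grey's theorem [14] states that $\mathbb P(R>x)\sim\mathbb P(B_1>x)/(1-\mathbb EA_1^\alpha)$. Here $\mathbb EA_1^\alpha=\rho$ and $\mathbb P(B_1>x)\sim\frac c2x^{-\alpha}$. Taking $Y_0$ with law $\nu$ gives the upper bound in (5).

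For the lower bound, fix $\eta>0$. The events
$$\{\gamma_{\iota_1}|Y_0|>(1+\eta)x+\ell,\ |\varepsilon_1'|\le\eta x\}\qquad\text{and}\qquad\{|\varepsilon_1'|>(1+\eta)x+\ell,\ |Y_0|\le\eta x\}$$
are disjoint, and each implies $|Y_1|>x$. So the finite number $l=\liminf_{x\to\infty}x^\alpha\nu(|y|>x)$ satisfies $l\ge(1+\eta)^{-\alpha}(\rho l+c/2)$. Letting $\eta\to0$ gives $l\ge c/(2(1-\rho))$. ∎
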